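# Functional Peaks-over-threshold Analysis under Asymptotic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized $r$-Pareto processes describe the exceedances of a risk functional $r$ by a continuous random function, provided that extreme events keep their extent as they become rarer. This excludes Gaussian fields and other asymptotically independent processes. In this paper we extend the limit theorem of de Fondeville and Davison to events that concentrate near a random location, by allowing a linear rescaling of some or all of the coordinates, and we determine all the limits that can then arise. On a standard scale they have the form $RW(R^Bt)$, where $R$ is Pareto with index $\alpha\in(0,1]$, $W$ is an independent profile, and $B$ is a matrix whose eigenvalues have non-negative real parts and whose trace is at least $1-\alpha$. Every such law occurs. We give local conditions for convergence that do not require stationarity, and apply them to Gaussian copula fields and to lulls in a Gaussian vector field.

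*Key words*: Asymptotic independence; Convergence of types; Peaks-over-threshold analysis; Pickands constant; $r$-Pareto process; Spatial extremes

## 1 Introduction

Peaks-over-threshold analysis extrapolates beyond the data by fitting a limit distribution to the exceedances of a high level. For a scalar variable this limit is generalized Pareto (Balkema and de Haan, 1974; Pickands, 1975). Storms and floods also have a position, an extent and a shape, and describing these calls for limit theorems for random functions.

Ferreira and de Haan (2014) obtained such a theorem for exceedances of the supremum, and Dombry and Ribatet (2015) for homogeneous functionals of heavy-tailed processes. Theorem 1 of de Fondeville and Davison (2022) allows a general risk functional $r$ and a tail index of either sign; see Dombry et al. (2024) for a review. All these results assume regular variation in the space of continuous functions, which forces nearby sites to be asymptotically dependent and makes the extent of an event independent of its intensity. The extension to asymptotic independence is left open by de Fondeville and Davison (2022, Sections 2.4 and 8), who note that it needs a different mode of convergence.

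One could work with upper semicontinuous functions (Sabourin and Segers, 2017; Basrak et al., 2025), but a shrinking peak then retains only its position and height, and its area and excess volume are lost. We instead magnify the neighbourhood of the peak. This idea is classical for Gaussian and related processes (Pickands, 1969; Albin, 1990; Berman, 1992; Kabluchko et al., 2009), for which the area and mass of high excursions have been studied in detail (Dębicki et al., 2021; Cheng et al., 2026). The closest general results condition on an extreme value at a given point, as do the models of Wadsworth and Tawn (2022). Cotsakis et al. (2024) and Campbell et al. (2026) study the excursion set near that point, and Basrak et al. (2022) obtain a polar decomposition for stationary marked point processes in which positions are rescaled by a scalar power of the mark. A dependence range that decreases with the magnitude of the event was used as a modelling device by Zhong et al. (2022).

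The present paper gives a limit theorem for $r$-exceedances over the whole domain, with no conditioning site and no stationarity. It contains the theorem of de Fondeville and Davison (2022) as the case in which no coordinate is rescaled. It also covers processes that are asymptotically independent throughout the domain, and processes that are asymptotically dependent in some coordinates only. No regularity is imposed on the rescaling matrices, and the class of limits is identified exactly. This class includes threshold-stable processes whose extent decreases as a power of their intensity, and for which the tail index of the risk depends on the risk functional.

Section 2 states the main theorem and describes the limiting processes. Section 3 shows how its hypothesis follows from local conditions, Section 4 treats two families of examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

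## 2 Modelling threshold exceedances

### 2.1 Marginal exceedances

Let $S\subset\mathbb R^D$ be compact, let $\mathcal F$ be the space of continuous real functions on $S$ with supremum norm $\|\cdot\|$, and let $X$ be a random element of $\mathcal F$. Given $\xi\in\mathbb R$ and functions $a_n>0$ and $b_n$ in $\mathcal F$, set

$$
T_nx=\left(1+\xi\,\frac{x-b_n}{a_n}\right)_+^{1/\xi},\qquad Y_n=T_nX,\qquad h(y)=\frac{y^\xi-1}{\xi},\tag{1}
$$

with the usual exponential and logarithm when $\xi=0$. Thus $h(Y_n)$ equals $(X-b_n)/a_n$, truncated below at $-1/\xi$ if $\xi>0$. We assume throughout that $Y_n$ is almost surely finite and that the margins have generalized Pareto tails, in the sense that

$$
\lim_{n\to\infty}\,\sup_{s\in S}\,\bigl|n\Pr\{Y_n(s)>y\}-1/y\bigr|=0,\qquad y>0.\tag{2}
$$

We write $p_n=\Pr(\|Y_n\|>1)$ for the probability that $X$ exceeds $b_n$ somewhere.

### 2.2 Functional exceedances under asymptotic dependence

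The main assumption of de Fondeville and Davison (2022) is generalized regular variation,

$$
n\Pr(Y_n\in\cdot)\to\Lambda(\cdot),\tag{3}
$$

on $\Lambda$-continuity sets bounded away from zero, where $\Lambda$ is a non-zero measure on the non-negative continuous functions. Under (3), pointwise convergence in (2) is automatically uniform. They also suppose that $r$ is continuous and monotonic, and that $a_n/a_n'\to A$ uniformly, where $a_n'=r(a_n)$ and $A>0$ is continuous. If $\xi>0$ they require $X$ to be bounded below and $r(-A/\xi)<0$, and otherwise they require $r(x)\to-\infty$ as $x\to-\infty$.

Their Theorem 1 states that, conditional on $r\{(X-b_n)/a_n'\}\ge u$ for some $u\ge0$, the process $(X-b_n)/a_n'$, truncated below if $\xi>0$, converges to $Ah(Y_r)$. Here the law of $Y_r$ is proportional to the restriction of $\Lambda$ to $[y:r\{Ah(y)\}\ge u]$. A continuous function that is large at one site is large nearby, so (3) cannot hold on a region throughout which $X$ is asymptotically independent.

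### 2.3 Functional $r$-exceedances

#### 2.3.1 Notation, assumptions and convergence

We write $S=S_0\times S_1$, with points $(z,s)$, and rescale only the coordinate $s$. The set $S_0$ is compact, and $S_1\subset\mathbb R^d$ is compact with non-empty interior. The choice $d=0$, with $S_1$ a point of unit measure, gives the setting of Section 2.2, whereas taking $S_0$ to be a point rescales the whole domain. Let $Q_n$ be any invertible $d\times d$ matrices tending to zero, and put $v_n=|\det Q_n|$, with $v_n=1$ if $d=0$. Both Lebesgue measure and the Euclidean norm are denoted by $|\cdot|$.

Let $\mathcal C$ be the space of non-negative continuous functions on $S_0\times\mathbb R^d$, with locally uniform convergence, and let $\mathcal C_0$ consist of those vanishing at infinity, with the supremum norm. We put $y^*(t)=\max_z y(z,t)$ and define the centre of a non-zero $y\in\mathcal C_0$ by

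$$
\operatorname{cen}(y)=\frac{\int t\,\{y^*(t)-\|y\|/2\}_+\,\mathrm dt}{\int\{y^*(t)-\|y\|/2\}_+\,\mathrm dt}.\tag{4}
$$

The centre is continuous in $y$, is unchanged when $y$ is multiplied by a positive constant, and is equivariant under affine changes of $t$. An event is described by a location and a centred profile, that is, by an element of

$$
\mathcal E=\operatorname{int}S_1\times\{y\in\mathcal C_0:y\ne0,\ \operatorname{cen}(y)=0\}.
$$

For non-negative $y_n\in\mathcal F$ and $(\tau,y)\in\mathcal E$, we write $y_n\rightsquigarrow(\tau,y)$ if there are points $\tau_n\to\tau$ such that

$$
\max_{(z,s)\in S}\bigl|y_n(z,s)-y\{z,Q_n^{-1}(s-\tau_n)\}\bigr|\to0.\tag{5}
$$

For random functions the same symbol means that versions can be constructed on one probability space so that (5) holds almost surely. Lemma 2 in the Appendix expresses this as ordinary weak convergence. When $d=0$ it is weak convergence in $\mathcal F$.

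For a $d\times d$ matrix $B$ and $c>0$, let $c^B=\exp(B\log c)$ and $(g_cy)(z,t)=c\,y(z,c^Bt)$. Given $\alpha>0$ and a random element $(\tau,W)$ of $\mathcal E$ with $\|W\|=1$, define

$$
\nu(\cdot)=\int_0^\infty\Pr\{(\tau,g_cW)\in\cdot\}\,\alpha c^{-\alpha-1}\,\mathrm dc.\tag{6}
$$

We allow the risk functional to depend on $n$, so that it can absorb the normalization. Measurable functionals $r_n:\mathcal F\to\mathbb R$ are called *valid* at the threshold $u$ if there is a Borel set $\mathcal A_r\subset\mathcal E$ with $\nu(\mathcal A_r)>0$ such that

- **(V1)** for some $\varepsilon>0$ and all large $n$, $r_n(x)\ge u$ implies $\|T_nx\|>\varepsilon$;
- **(V2)** for $\nu$-almost every $(\tau,y)$, we have $1\{r_n(x_n)\ge u\}\to1\{(\tau,y)\in\mathcal A_r\}$ whenever $T_nx_n\rightsquigarrow(\tau,y)$.

Here $x$ and $x_n$ need only range over a set of sample paths that has probability one. We can now state our main result.

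**Theorem 1.** *Let $X$ satisfy (2), and suppose that, conditional on $\|Y_n\|>1$, we have $Y_n\rightsquigarrow(\tau,Y)$ for some random element $(\tau,Y)$ of $\mathcal E$.*

*(a) There exist a scalar $\alpha$ and a real $d\times d$ matrix $B$ satisfying*

$$
0<\alpha\le1,\qquad \operatorname{Re}\lambda\ge0\ \text{ for every eigenvalue }\lambda\text{ of }B,\qquad \alpha+\operatorname{tr}B\ge1,\tag{7}
$$

*such that*

$$
Y(z,t)=R\,W(z,R^Bt),\tag{8}
$$

*where $\Pr(R>c)=c^{-\alpha}$ for $c\ge1$, $\|W\|=1$, and $R$ is independent of $(\tau,W)$. The sequences $p_n$ and $v_n$ are regularly varying with indexes $-\alpha$ and $-\operatorname{tr}B$.*

*(b) If $\nu$ is given by (6) and the $r_n$ are valid at $u$, then $\Pr\{r_n(X)\ge u\}/p_n\to\nu(\mathcal A_r)<\infty$ and, conditional on $r_n(X)\ge u$,*

$$
Y_n\rightsquigarrow(\tau_r,Y_r),\qquad \Pr\{(\tau_r,Y_r)\in\cdot\}=\frac{\nu(\cdot\cap\mathcal A_r)}{\nu(\mathcal A_r)}.\tag{9}
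$$

*(c) Conversely, let $d\ge1$. For every $\xi$, every $(\alpha,B)$ satisfying (7) and every law of $(\tau,W)$ on $\mathcal E$ with $\|W\|=1$, there exist $X$, $a_n$, $b_n$ and $Q_n$ for which the hypotheses hold with limit (8).*

When $d=0$, condition (3) implies the hypothesis of the theorem, (7) forces $\alpha=1$, and $\nu$ is proportional to $\Lambda$. Take $r_n(x)=r\{(x-b_n)/a_n'\}$. The conditions recalled in Section 2.2 imply (V1), since for $\xi>0$ the truncation is uniformly negligible (Appendix A.1). Condition (V2) asks that the boundary of the limiting exceedance set be null, which the proof of de Fondeville and Davison (2022) also needs. Part (b) then gives their Theorem 1, without using monotonicity of $r$.

For examples with $d\ge1$, let $S=S_1$ and suppose that $a_n/a_n'\to A>0$ uniformly, for scalars $a_n'$. The functional $\max_S(x-b_n)/a_n'$, with $u\ge0$, corresponds to the limiting risk $\rho(\tau,y)=A(\tau)h(\|y\|)$. If $\phi$ is continuous and vanishes on $[-\infty,0]$, and $u>0$, then

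$$
r_n(x)=\frac1{v_n}\int_S\phi\left\{\frac{x(s)-b_n(s)}{a_n'}\right\}\mathrm ds
\quad\text{corresponds to}\quad
\rho(\tau,y)=\int_{\mathbb R^d}\phi[A(\tau)h\{y(t)\}]\,\mathrm dt;
$$

this includes the excess volume and the excess energy. Under (5) the rescaled set on which $x_n>b_n$ stays bounded, so these functionals are valid, with $\mathcal A_r=\{\rho\ge u\}$, whenever $\nu(\rho=u)=0<\nu(\rho>u)$.

#### 2.3.2 Contracting $r$-Pareto processes

**Definition 1.** *The contracting $r$-Pareto process with tail index $\xi$, exponents $(\alpha,B)$ and angular component $(\tau,W)$ is the pair $(\tau_r,P)$, where $P=h(Y_r)$ and $(\tau_r,Y_r)$ has the law in (9).*

On the scale of the data, (9) says that an $r$-exceedance satisfies

$$
\frac{X(z,s)-b_n(z,s)}{a_n(z,s)}\approx P\{z,Q_n^{-1}(s-\tau_n)\},\qquad\tau_n\to\tau_r.\tag{10}
$$

The error tends to zero uniformly on $S$ once both sides are truncated below, at $-1/\xi$ if $\xi>0$ and at any finite level otherwise. The process can be simulated by drawing $R$ and $(\tau,W)$ until $(\tau,g_{\varepsilon R}W)\in\mathcal A_r$, with $\varepsilon$ as in (V1).

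The law (8) is threshold-stable: given $\|Y\|>c\ge1$, the process $g_{1/c}Y$ has the same distribution as $Y$. Its extent nevertheless depends on its intensity, because

$$
|\{t:Y^*(t)>\gamma R\}|=R^{-\operatorname{tr}B}\,|\{t:W^*(t)>\gamma\}|,\qquad0<\gamma<1.
$$

The risk need not have the same tail index as the margins. If $a_n$ and $b_n$ are constant over $S$, then (8) shows that $\max_SX$ has tail index $\xi/\alpha$. The next result concerns norms of the untransformed data, which need not satisfy (V1).

**Corollary 1.** *In Theorem 1, suppose that $S=S_1$, $X\ge0$, $\xi>0$, $a_n/a_n'\to A>0$ uniformly, and $\liminf nv_np_n>0$. Let $q>1/\xi$ and $u>0$. Then the conclusion of part (b) holds for*

$$
r_n(x)=\frac1{v_n}\int_S\left\{\frac{x(s)}{a_n'}\right\}^q\mathrm ds,\qquad
\mathcal A_r=\{\rho\ge u\},\qquad \rho(\tau,y)=\int_{\mathbb R^d}\left\{\frac{A(\tau)y(t)^\xi}{\xi}\right\}^q\mathrm dt.
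$$

*The $L^q$ norm of $X$ has tail index $(\xi-\beta/q)/(1-\beta)$, where $\beta=\operatorname{tr}B=1-\alpha$.*

## 3 Local conditions for convergence

The hypothesis of Theorem 1 concerns the whole domain, whereas it is usually easier to study a process near a given site. In this section $d\ge1$ and $|\partial S_1|=0$. We extend $Y_n$ by zero outside $S$, and put $Y_n^s(z,t)=Y_n(z,s+Q_nt)$ and $\|y\|_k=\sup_{|t|\le k}y^*(t)$. The local version of (3) is as follows.

- **(L1)** For almost every $s\in S_1$ there is a measure $\Lambda_s$ on $\mathcal C\setminus\{0\}$ such that $n\,\mathrm Ef(Y_n^s)\to\int f\,\mathrm d\Lambda_s$ for every test function $f$. A test function is, for some $k$ and $\varepsilon>0$, a bounded continuous function of the restriction of $y$ to $|t|\le k$ that vanishes when $\|y\|_k\le\varepsilon$.
- **(L2)** For every $\varepsilon>0$, $\limsup_n\sup_{s\in\mathbb R^d}n\Pr(\|Y_n^s\|_1>\varepsilon)<\infty$.

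We now write $\Lambda(\mathrm ds,\mathrm dy)=1(s\in S_1)\,\mathrm ds\,\Lambda_s(\mathrm dy)$ and, with $1/\infty=0$,

$$
\vartheta=\int\frac{1\{y^*(0)>1\}}{|\{t:y^*(t)>1\}|}\,\Lambda(\mathrm ds,\mathrm dy).\tag{11}
$$

This is the analogue of Berman's (1992) expression for the Pickands constant, and of the candidate extremal index of Basrak and Segers (2009).

**Theorem 2.** *Suppose that (2), (L1) and (L2) hold. Then $\vartheta<\infty$, and the following statements are true.*

*(a) If $\vartheta>0$, then $\limsup nv_np_n\le\vartheta$.*

*(b) If $nv_np_n\to\vartheta>0$, then the hypothesis of Theorem 1 holds, $\alpha=1-\operatorname{tr}B$, and for bounded measurable $F$,*

$$
\mathrm EF(\tau,Y)=\frac1\vartheta\int F(s,y^\circ)\,\frac{1\{y^*(0)>1\}}{|\{t:y^*(t)>1\}|}\,\Lambda(\mathrm ds,\mathrm dy).\tag{12}
$$

*Only functions $y\in\mathcal C_0$ contribute to (12), and $y^\circ$ denotes the centred translate of $y$.*

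*(c) The hypothesis of (b) holds if*

$$
\lim_{k\to\infty}\limsup_{n\to\infty}\frac n{v_n}\iint_{|Q_n^{-1}(s-s')|>k}\Pr\{Y_n^*(s)>1,\,Y_n^*(s')>1\}\,\mathrm ds\,\mathrm ds'=0.\tag{13}
$$

Thus, under the local conditions, convergence of the single numerical sequence $nv_np_n$ to its upper bound gives the functional limit for every valid risk functional. No separate anticlustering assumption is needed. Condition (13), of the type used by Berman (1992), involves only pairs of sites and a single level.

## 4 Examples

In both examples $S=S_1$, $d\ge1$ and $|\partial S|=0$. Every pair of distinct sites is asymptotically independent, so (3) fails. Conditions (L1), (L2) and (13) are verified in Appendix A.5.

### 4.1 Gaussian copula fields

Let $G$ be a continuous Gaussian field on $S$ with standard normal margins. Suppose that its correlation satisfies $\varrho(s,s')<1$ for $s\ne s'$, and that

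$$
1-\varrho(s,s')=|\Omega(s)(s-s')|^\kappa\{1+o(1)\}
$$

uniformly as $|s-s'|\to0$, where $0<\kappa\le2$ and the matrix $\Omega(s)$ is invertible and continuous in $s$. Let $X$ be any continuous process satisfying (2) such that each $X(s)$ is a non-decreasing function of $G(s)$.

Then Theorems 1 and 2 apply with $Q_n=u_n^{-2/\kappa}I$, where $u_n$ is the standard normal $1-1/n$ quantile. The exponents are $\alpha=1$ and $B=0$, and $\Lambda_s$ is the Brown–Resnick exponent measure with semi-variogram $|\Omega(s)t|^\kappa$. The location $\tau$ has density proportional to $|\det\Omega(s)|$. For $\kappa=2$ the profile is $W(t)=\exp\{-|\Omega(\tau)t|^2\}$.

### 4.2 Lulls in a vector field

Let $G$ have $\ell>d$ independent components, each a copy of a stationary Gaussian field on $\mathbb R^d$ with standard normal margins, continuously differentiable paths and a non-degenerate gradient. Suppose that their correlation function satisfies $|\varrho(t)|<1$ for $t\ne0$. If $G$ represents a velocity, then high values of $X=-|G|$ are lulls.

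Define $w_n$ by $\Pr\{|G(0)|<w_n\}=1/n$. Then (2) holds with $\xi=-1/\ell$, $b_n=-w_n$ and $a_n=w_n/\ell$, and Theorems 1 and 2 apply with

$$
Q_n=w_nI,\qquad B=I/\ell,\qquad\alpha=1-d/\ell,\qquad W(t)=(1+|Jt|^2)^{-\ell/2}.
$$

Here $\tau$ is uniform on $S$, and $J$ has the law of the Jacobian matrix of $G$, weighted by $\det(J^{\mathrm T}J)^{1/2}$. A non-zero exponent $B$ therefore arises even from smooth Gaussian fields. The process $1/|G|$ gives the same $Y_n$, with $\xi=1/\ell$, and by Corollary 1 its $L^q$ norm has tail index $(1-d/q)/(\ell-d)$ for $q>\ell$.

## 5 Discussion

Rescaling the domain together with the values of the process places asymptotic dependence and asymptotic independence in one peaks-over-threshold framework. The new limits involve a random location and a matrix exponent, and when $d\ge1$ the only restrictions on them are those in (7).

The results do not cover every form of asymptotic independence. For $d\ge1$, convergence in the sense of (5) requires the high values of an event to lie in one shrinking region, so events with several widely separated peaks would need a point process of profiles. Moreover, functionals whose exceedances are of smaller order than $p_n$ are not valid. For a Gaussian field these include the spatial mean and the value at a fixed site, although the latter is described locally by (L1). We have not considered the estimation of $Q_n$ and $B$.

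## Appendix A: Proofs

Below, $m$ and $n$ tend to infinity along arbitrary integer sequences, $[\cdot]$ in an index denotes the integer part, and $C$ is a constant that may change between lines. For an invertible matrix $M$ we write $(y\circ M)(z,t)=y(z,Mt)$. If $\pi$ is the law of $(\tau,Y)$, then $\pi\circ M$ is the law of $(\tau,Y\circ M)$. Statements about matrices are void when $d=0$.

We use the following approximation theorem (Billingsley, 1999, Theorem 3.2). Suppose that $U_{nk}\to U_k$ in distribution as $n\to\infty$, that $U_k\to U$ in distribution, and that $\lim_k\limsup_n\Pr\{\operatorname{dist}(U_{nk},U_n)>\delta\}=0$ for each $\delta>0$. Then $U_n\to U$ in distribution.

### A.1 Preliminary results

**Lemma 1.** *If $m/n\to c\in(0,\infty)$, then for every $K>0$,*

$$
\sup_{x\in\mathcal F}\bigl\|\min(T_mx,K)-\min(c^{-1}T_nx,K)\bigr\|\to0.
$$

*Proof.* Fix $0<y<y'$. At any point of $S$, the values of $x$ for which $c^{-1}T_nx>y'$, and those for which $T_mx>y$, form two half-lines. By (2), their probabilities are asymptotic to $1/(my')$ and $1/(my)$, uniformly over $S$. Eventually, therefore, the first is contained in the second at every point. The same holds with $T_m$ and $c^{-1}T_n$ exchanged. Applying this to consecutive points of a finite grid $\delta,2\delta,\dots$ extending beyond $K$ bounds the supremum by $2\delta$. $\square$

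When $\xi>0$, put $e_n=b_n-a_n/\xi$, so that $(T_nx)^\xi=\xi(x-e_n)_+/a_n$. Applying Lemma 1 to the functions $x$ with $T_nx\equiv1$ and $T_nx\equiv2$ shows that $a_m/a_n\to c^\xi$ and $(e_m-e_n)/a_n\to0$ uniformly. Iterating these relations with $m\in\{2n,2n+1\}$ gives

$$
\min_Sa_n\to\infty,\qquad\|e_n/a_n\|\to0.\tag{14}
$$

If $X$ is bounded below, then $(X-b_n)/a_n$ therefore differs from $h(Y_n)$ by at most a non-random quantity that tends to zero, as claimed after Theorem 1.

Next let $\omega_n(s)=\min\{1,n\operatorname{dist}(s,\mathbb R^d\setminus S_1)\}$, with $\omega_n=1$ if $d=0$. For non-negative $y\in\mathcal F$, the function $\bar y=\omega_ny$, extended by zero, belongs to $\mathcal C_0$. With the convention $\operatorname{cen}(0)=0$, put

$$
\Pi_ny=\bigl(\operatorname{cen}(\bar y),\ \bar y\{\cdot,\operatorname{cen}(\bar y)+Q_n\,\cdot\},\ \|y-\bar y\|\bigr)\in\mathbb R^d\times\mathcal C_0\times\mathbb R.
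$$

**Lemma 2.** *For $(\tau,y)\in\mathcal E$, we have $y_n\rightsquigarrow(\tau,y)$ if and only if $\Pi_ny_n\to(\tau,y,0)$. For random functions, $\rightsquigarrow$ is equivalent to the corresponding weak convergence.*

*Proof.* Sufficiency is immediate. Conversely, assume (5). Since $\tau$ is an interior point, there is a $\delta>0$ such that eventually $\omega_n=1$ within distance $\delta$ of $\tau_n$. Elsewhere $|Q_n^{-1}(s-\tau_n)|\ge\delta/\|Q_n\|\to\infty$, so both terms in (5) are uniformly small there. Hence $\|y_n-\bar y_n\|\to0$, and $\bar y_n(\cdot,\tau_n+Q_n\cdot)\to y$ uniformly. The centres $t_n$ of these last functions tend to zero, and $\operatorname{cen}(\bar y_n)=\tau_n+Q_nt_n$. Uniform continuity of $y$ now gives $\Pi_ny_n\to(\tau,y,0)$.

For random functions, apply Skorokhod's representation theorem to the images under $\Pi_n$, and then draw each underlying process from its conditional law given its image. $\square$

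The proof applies with any invertible matrices tending to zero in place of $Q_n$.

**Lemma 3.** *Suppose that $(\tau_n,Z_n)$ and $(\tau_n,Z_n\circ M_n)$ converge weakly in $\mathbb R^d\times\mathcal C_0$ to laws $\pi'$ and $\pi$ on $\mathcal E$, where the $M_n$ are invertible. Then $M_n$ and $M_n^{-1}$ are bounded, and every limit point $M$ of $M_n$ satisfies $\pi'\circ M=\pi$.*

*Proof.* If $M_n^{-1}$ is unbounded, then along a subsequence there are unit vectors $t_n\to t_0$ with $M_nt_n\to0$. Compact subsets of $\mathcal C_0$ are uniformly equicontinuous, so tightness gives

$$
\sup_{z,t}|Z_n\{z,M_n(t+t_n)\}-Z_n(z,M_nt)|\to0
$$

in probability. Under $\pi$ the profile then has period $t_0$, which is impossible for a non-zero element of $\mathcal C_0$. Exchanging the two sequences shows that $M_n$ is bounded. The last claim follows from continuity of $(y,M)\mapsto y\circ M$. $\square$

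### A.2 Theorem 1

**Step 1: the radial law.** Let $\Psi(c)=\Pr(\|Y\|>c)$. Since (5) implies $\|y_n\|\to\|y\|$, we have $\Pr(\|Y_n\|>c)/p_n\to\Psi(c)$ at continuity points $c>1$. By Lemma 1, $p_m/p_n\to\Psi(c)$ whenever $m/n$ tends to such a point. Hence $\Psi(cc')=\Psi(c)\Psi(c')$, first when all three arguments are continuity points, and then for all $c,c'>1$ by right-continuity.

Thus either $\Psi$ vanishes on $(1,\infty)$ or $\Psi(c)=c^{-\alpha}$, where $\alpha>0$ because $\|Y\|$ is finite. If $\Psi(2)<1/2$, then $2^jp_{2^j}\to0$, whereas (2) gives $\liminf np_n\ge1$. Therefore $\Psi(c)=c^{-\alpha}$ with $0<\alpha\le1$, and $p_n$ is regularly varying with index $-\alpha$.

If $m/n\to c>0$ and $0<c_1<c<c_2$, then by Lemma 1 the events $\{\|Y_m\|>1\}$ and $\{\|Y_n\|>c\}$ eventually both lie between $\{\|Y_{[c_2n]}\|>1\}$ and $\{\|Y_{[c_1n]}\|>1\}$. It follows that

$$
\Pr(\|Y_n\|>c)\sim c^{-\alpha}p_n,\qquad\Pr\bigl(\{\|Y_m\|>1\}\,\triangle\,\{\|Y_n\|>c\}\bigr)=o(p_n).\tag{15}
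$$

In particular, the laws of $X$ conditional on these two events differ by $o(1)$ in total variation.

**Step 2: the exponent.** We adapt the symmetry-group argument used for operator-stable laws (Sharpe, 1969; Hudson et al., 1986) and for exceedances of random vectors (Balkema and Embrechts, 2007). Let $\pi$ be the law of $(\tau,Y)$. For $c\ge1$, let $\pi_c$ be the law of $(\tau,Y/c)$ given $\|Y\|>c$, and let

$$
H_c=\{M\text{ invertible}:\pi_c\circ M=\pi\}.
$$

Suppose that $m/n\to c>1$, and condition on $\|Y_n\|>c$. With the rescaling $Q_n$, the process $Y_n/c$ converges to $\pi_c$. With the rescaling $Q_m$ it converges to $\pi$, by Lemma 1 and (15). The centre used in Lemma 2 does not depend on the matrix, so Lemma 3 applies. Thus the matrices $Q_n^{-1}Q_m$ are relatively compact among the invertible matrices, with all their limit points in $H_c$. In particular, $H_c$ is not empty.

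By Lemma 3, $\mathcal K=H_1$ is a compact group, and if $M\in H_c$ then $H_c=M\mathcal K$. Conditioning on the norm commutes with linear changes of $t$, so $H_cH_{c'}\subset H_{cc'}$. This gives $\mathcal KM\subset M\mathcal K$, so $M^{-1}\mathcal KM$ is a closed subgroup of $\mathcal K$. It has the same dimension and the same number of components as $\mathcal K$, and hence equals $\mathcal K$.

The map $c\mapsto H_c$ therefore extends to a homomorphism from $(0,\infty)$ to the Lie group $\mathcal N/\mathcal K$, where $\mathcal N$ is the normalizer of $\mathcal K$ in the general linear group. This homomorphism is continuous, by Lemma 3 and the weak continuity of $c\mapsto\pi_c$. It thus has a generator, which lifts to the Lie algebra of $\mathcal N$. The matrices $B$ such that $c^{-B}\in H_c$ for all $c\ge1$ consequently form a non-empty affine space. This space is invariant under conjugation by $\mathcal K$, so by averaging over Haar measure we can choose $B$ to commute with $\mathcal K$.

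The relation $c^{-B}\in H_c$ says that $(\tau,g_{1/c}Y)$, given $\|Y\|>c$, has law $\pi$. Put $R=\|Y\|$ and $W=g_{1/R}Y$. Replacing $Y$ by $g_{1/c}Y$ leaves $W$ unchanged, so the law of $(\tau,W)$ given $R>c$ does not depend on $c$. This proves (8). Every element of $\mathcal K$ has determinant $\pm1$, so $v_m/v_n\to c^{-\operatorname{tr}B}$, and $v_n$ is regularly varying with the stated index.

**Step 3: the eigenvalues.** Suppose that $B$ has an eigenvalue with negative real part, so that $L=2^{-B}$ has an eigenvalue of modulus greater than one. By Step 2,

$$
Q_{2^{j+1}}=Q_{2^j}\{LK_j+o(1)\},\qquad K_j\in\mathcal K.
$$

Split the space of row vectors as $V_+\oplus V_-$, corresponding to the eigenvalues of $L$ with modulus greater than one and at most one. Both subspaces are invariant under $\mathcal K$. There are constants $1<\mu_-<\mu_+$ and norms on these subspaces such that $|xL|\ge\mu_+|x|$ on $V_+$ and $|xL|\le\mu_-|x|$ on $V_-$. Averaging the norms over $\mathcal K$ preserves these inequalities and makes $\mathcal K$ act isometrically.

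For all $j\ge j_0$, say, right multiplication by $LK_j+o(1)$ then maps the cone $\{|x_+|\ge|x_-|\}$ into itself, and on this cone it multiplies $|x_+|$ by at least $(1+\mu_+)/2$. Choose $x$ so that $xQ_{2^{j_0}}$ is a non-zero element of $V_+$. Then $|xQ_{2^j}|\to\infty$, contradicting $Q_n\to0$.

**Step 4: the trace.** Since $\|Y\|>1$ almost surely and $S_0$ is separable, there is a $z\in S_0$ for which $|\{t:Y(z,t)>1\}|$ is positive with positive probability. By (5) and Fatou's lemma,

$$
\liminf\frac{\mathrm E\,|\{s\in S_1:Y_n(z,s)>1\}|}{p_nv_n}\ge\mathrm E\,|\{t:Y(z,t)>1\}|>0.
$$

By (2), the numerator is asymptotic to $|S_1|/n$. Thus $np_nv_n$ is bounded, and its index $1-\alpha-\operatorname{tr}B$ cannot be positive. This completes the proof of (a).

**Step 5: lower thresholds.** Let $0<\varepsilon<1$ and $m=[\varepsilon n]$. By Step 2, any subsequence has a further subsequence along which $Q_m^{-1}Q_n\to K\varepsilon^B$ for some $K\in\mathcal K$. Along it, Lemma 1 and (15) show that, conditional on $\|Y_n\|>\varepsilon$,

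$$
Y_n\rightsquigarrow\bigl(\tau,\ \varepsilon\,Y\circ(K\varepsilon^B)\bigr)\overset{\mathrm D}=(\tau,g_\varepsilon Y).\tag{16}
$$

The limit law does not depend on the subsequence, so the whole sequence converges. By (6) and (8), this law is $\varepsilon^\alpha$ times the restriction of $\nu$ to $\{\|y\|>\varepsilon\}$.

**Step 6: $r$-exceedances.** Take $\varepsilon<1$ small enough for (V1), and realize (16) almost surely with versions $X_n$ of $X$ given $\|Y_n\|>\varepsilon$. By (V2), the indicators $1\{r_n(X_n)\ge u\}$ converge almost surely to the indicator that the limit lies in $\mathcal A_r$. For bounded continuous $F$, bounded convergence and (15) give

$$
p_n^{-1}\,\mathrm E\bigl[F(\Pi_nY_n)\,1\{r_n(X)\ge u\}\bigr]\to\int_{\mathcal A_r\cap\{\|y\|>\varepsilon\}}F(\tau,y,0)\,\mathrm d\nu.
$$

The left-hand side does not depend on $\varepsilon$. Taking $F=1$ and letting $\varepsilon$ decrease shows that $\mathcal A_r\subset\{\|y\|>\varepsilon\}$ up to a $\nu$-null set. Dividing by the case $F=1$ and using Lemma 2 proves (b).

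**Step 7: every limit occurs.** Let $R_0\ge3$ satisfy $\Pr(R_0>x)=x^{-\alpha}\log x$ for large $x$, let $R_1$ be unit Pareto, and let $U$ be uniform on $[0,1]^d$. Take these to be independent of each other and of $(\tau,W)$. Put $Q(x)=(\log x)^{-d-3}x^{-B}$ and $Q_n=Q(n)$. By (7), $\|x^{-B}\|\le C(\log x)^{d-1}$ for $x\ge3$, so $Q_n\to0$. With $\tau'=\tau+U/\log R_0$, define

$$
\Sigma(z,s)=R_0\,W(z,t)\left(1-\frac{|t|}{\log R_0}\right)_+,\qquad t=Q(R_0)^{-1}(s-\tau').
$$

Let $X=h\{\max(\Sigma,R_1)\}$, $a_n=n^\xi$ and $b_n=h(n)$, so that $Y_n=\max(\Sigma,R_1)/n$.

The event $\Sigma(z,s)>x$ requires that $R_0>x$ and that $\tau'$ lie in a set of volume $C(\log R_0)^d\det Q(R_0)$. Given $(R_0,\tau,W)$, the density of $\tau'$ is at most $(\log R_0)^d$. Since $\operatorname{tr}B\ge0$, uniformly on $S$ we have

$$
\Pr\{\Sigma(z,s)>x\}\le Cx^{-\operatorname{tr}B}(\log x)^{-d(d+1)}\Pr(R_0>x)\le\frac{C}{x\log x}
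$$

for large $x$. The marginal tails are thus determined by $R_1$, and (2) holds.

Conditional on $R_0>n$, the ratio $R_0/n$ converges in distribution to $R$, independently of $(\tau,W)$. On a space where this convergence is almost sure, $\tau'\to\tau$ and

$$
Q(R_0)^{-1}Q_n=(\log R_0/\log n)^{d+3}(R_0/n)^B\to R^B.
$$

Hence $Y_n\rightsquigarrow(\tau,g_RW)$, and the limiting profile has norm $R>1$. Finally, $\{\|Y_n\|>1\}\subset\{R_0>n\}\cup\{R_1>n\}$, and $\Pr(R_1>n)=o\{\Pr(R_0>n)\}$ because $\alpha\le1$. Conditioning on $\|Y_n\|>1$ therefore gives the same limit, which proves (c). $\square$

### A.3 Corollary 1

Since $\liminf nv_np_n>0$, Theorem 1(a) gives $\beta=1-\alpha<1<q\xi$. By (14), $b_n/a_n\to1/\xi$ uniformly. For large $n$, let

$$
I_n=\sup_{s\in S}\,n\,\mathrm E\bigl[\{X(s)/b_n(s)\}^q\,1\{X(s)\le b_n(s)\}\bigr]\le n.
$$

For $m\in\{2n,2n+1\}$, splitting the expectation at $b_n$ gives $I_m\le\{2^{1-q\xi}+o(1)\}I_n+2+o(1)$. As $q\xi>1$, the sequence $I_n$ is bounded.

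Let $\chi$ be continuous and non-decreasing, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Define $r_n^\varepsilon$ and $\rho^\varepsilon$ by inserting the weights $\chi(T_nx/\varepsilon)$ and $\chi(y/\varepsilon)$ into the integrals for $r_n$ and $\rho$. By (14), $T_nx_n\rightsquigarrow(\tau,y)$ implies $r_n^\varepsilon(x_n)\to\rho^\varepsilon(\tau,y)$, and $\rho^\varepsilon\uparrow\rho$ as $\varepsilon\downarrow0$. By Lemma 1, $Y_n(s)\le2\varepsilon$ eventually implies $X(s)\le b_{[3\varepsilon n]}(s)$. The bound on $I_n$ then gives

$$
\limsup_n\,p_n^{-1}\,\mathrm E\{r_n(X)-r_n^\varepsilon(X)\}\le C\varepsilon^{q\xi-1},\tag{17}
$$

with $C$ independent of $\varepsilon$.

Consider an almost sure realization of (16) at a fixed level $\delta$. By (17) and Fatou's lemma, the value of $\rho$ at the limit is finite, and by Markov's inequality $r_n(X_n)$ converges to it in probability. Also, $r_n^\delta(X)=0$ when $\|Y_n\|\le\delta$, so

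$$
\limsup_n\,p_n^{-1}\Pr\{r_n(X)\ge u,\ \|Y_n\|\le\delta\}\le C\delta^{q\xi-1}/u.
$$

Since $\rho(\tau,g_cy)=c^{q\xi-\beta}\rho(\tau,y)$, the level sets of $\rho$ are $\nu$-null. We can thus repeat Step 6 on $\{\|Y_n\|>\delta\}$ and let $\delta\to0$. This proves the conclusion of part (b), including finiteness of $\nu(\rho\ge u)$.

By (6), $\nu(\rho\ge u)$ is a positive multiple of $u^{-\alpha/(q\xi-\beta)}$. As $p_{n+1}/p_n\to1$ and $a_n'v_n^{1/q}\to\infty$, the survivor function of the $L^q$ norm of $X$ is regularly varying with index $-\alpha/(\xi-\beta/q)$. $\square$

### A.4 Theorem 2

Let $\mathbb D$ be the closed unit ball in $\mathbb R^d$, and put

$$
O_\varepsilon(y)=\{t:y^*(t)>\varepsilon\},\qquad N_\varepsilon(y)=O_\varepsilon(y)+\mathbb D.
$$

Thus $0\in N_\varepsilon(y)$ if and only if $\|y\|_1>\varepsilon$. The set $N_\varepsilon$ is a union of unit balls, so it is bounded if its volume is finite, and its volume is at least $|\mathbb D|$ unless it is empty. By Fatou's lemma, $|N_\varepsilon|$ is lower semicontinuous on $\mathcal C$. Let $\vartheta(\varepsilon)=\int1(0\in O_\varepsilon)|O_\varepsilon|^{-1}\,\mathrm d\Lambda$, so that $\vartheta(1)=\vartheta$.

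**Step 1: the boundary and the local limit.** Let $\Delta_n=\{s\in S_1:\omega_n(s)<1\}$. If $Y_n^*(s_0)>\varepsilon$, then $\|Y_n^s\|_1>\varepsilon$ for all $s\in s_0+Q_n\mathbb D$. Fubini's theorem and (L2) therefore give

$$
nv_n\Pr\Bigl(\sup_{\Delta_n}Y_n^*>\varepsilon\Bigr)\le C\,|\Delta_n+Q_n\mathbb D|\to0,\tag{18}
$$

because $|\partial S_1|=0$.

Put $\bar Y_n=\omega_nY_n$, $Z_n^s=\bar Y_n(\cdot,s+Q_n\cdot)$ and $\Lambda_n(\mathrm ds,\mathrm dy)=n\,\mathrm ds\Pr(Z_n^s\in\mathrm dy)$. By (L1), (L2) and dominated convergence,

$$
\int\varphi(s)f(y)\,\mathrm d\Lambda_n\to\int\varphi(s)f(y)\,\mathrm d\Lambda
$$

for test functions $f$ and bounded uniformly continuous $\varphi$, and $\Lambda(\|y\|_k>\varepsilon)<\infty$. Call $\varepsilon$ *regular* if $\Lambda(\|y\|_1=\varepsilon)=0$, which excludes only countably many values. For regular $\varepsilon$, the restrictions $\mu_n^\varepsilon$ of $\Lambda_n$ to $\{\|y\|_1>\varepsilon\}$ converge weakly on $\mathbb R^d\times\mathcal C$ to the corresponding restriction $\mu^\varepsilon$ of $\Lambda$.

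Under $\Lambda_n$, translating $y$ by $t$ has the same effect as replacing $\varphi(s)$ by $\varphi(s-Q_nt)$. Since $Q_n\to0$, the measure $\Lambda$ is invariant under translations of $y$.

**Step 2: mass transport.** The identities in this step are familiar for stationary tail measures (Dombry and Kabluchko, 2017; Last, 2021; Soulier, 2022). Let each of $E$ and $E'$ be one of the sets $O_\varepsilon$ or $N_\delta$, and let $F(s,y)\ge0$ be invariant under translations of $y$. Writing $|E'|=\int1(t\in E')\,\mathrm dt$ and translating by $t$ gives

$$
\int F\,1(0\in E)\,|E'|\,\mathrm d\Lambda=\int F\,1(0\in E')\,|E|\,\mathrm d\Lambda.\tag{19}
$$

With $E'=N_\delta$ and $F=1(0<|E|<\infty)/|E|$, the right-hand side is finite. Hence almost every $y$ with $0\in E$ and $|E|<\infty$ has $|N_\delta|<\infty$ for all $\delta>0$, and so belongs to $\mathcal C_0$. Next replace $F$ in (19) by $F\,1(y\in\mathcal C_0,\|y\|>\varepsilon)/(|O_\varepsilon||N_\delta|)$, where $\delta\le\varepsilon$. This gives

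$$
\int F\,\frac{1(0\in O_\varepsilon)}{|O_\varepsilon|}\,\mathrm d\Lambda=\int F\,\frac{1(\|y\|>\varepsilon)}{|N_\delta|}\,\mathrm d\mu^\delta.\tag{20}
$$

In particular, $\vartheta(\varepsilon)=\int|N_\varepsilon|^{-1}\,\mathrm d\mu^\varepsilon<\infty$.

**Step 3: change of level.** Assume that $\vartheta>0$. Let $m/n\to c>0$ and $M_n=Q_n^{-1}Q_m$. Suppose that, along a subsequence, $M_nt_n\to0$ for unit vectors $t_n\to t_0$. For each integer $j$ and almost every $s$, (L1) and Lemma 1 give

$$
\begin{aligned}
\Lambda_s\{y^*(0)>1,\ y^*(jt_0)<1/2\}
&\le\liminf m\Pr\{(Y_m^s)^*(0)>1,\ (Y_m^s)^*(jt_n)<2/3\}\\
&\le\liminf m\Pr\{(Y_n^s)^*(0)>0.9c,\ (Y_n^s)^*(jM_nt_n)<0.8c\}=0,
\end{aligned}
$$

where the last equality follows from tightness in (L1). Thus almost no $y$ with $y^*(0)>1$ lies in $\mathcal C_0$, and Step 2 gives $\vartheta=0$, a contradiction. Hence $M_n^{-1}$ is bounded, and so is $M_n$, on exchanging $m$ and $n$.

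Let $M$ be a limit point of $M_n$. The functions $Y_m^s$ and $c^{-1}Y_n^s\circ M_n$ involve $X$ at the same sites. For a Lipschitz test function $f$, Lemma 1 and (L1) therefore give, along the subsequence,

$$
\int f\,\mathrm d\Lambda_s=\lim m\,\mathrm Ef(c^{-1}Y_n^s\circ M_n)=c\int f(c^{-1}y\circ M)\,\Lambda_s(\mathrm dy).
$$

The truncation at $K$ in Lemma 1 is harmless, because $\Lambda_s(\|y\|_k\ge K)\to0$ as $K\to\infty$. Such functions $f$ determine the measure, and $O_\varepsilon(c^{-1}y\circ M)=M^{-1}O_{c\varepsilon}(y)$. Hence $\vartheta(\varepsilon)=c\,|\det M|\,\vartheta(c\varepsilon)$. Taking $\varepsilon=1$ shows that $\vartheta(c)>0$ and determines $|\det M|$. It follows that

$$
\frac{mv_m}{nv_n}\to\frac{\vartheta}{\vartheta(c)},\qquad\vartheta\,\vartheta(c\varepsilon)=\vartheta(c)\,\vartheta(\varepsilon).\tag{21}
$$

The function $\vartheta(\cdot)/\vartheta$ is multiplicative, and it is monotonic by (20). It is therefore a power, and so is continuous.

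**Step 4: the upper bound.** Let $\eta_n^\varepsilon=|N_\varepsilon|^{-1}\mu_n^\varepsilon$ and $\eta^\varepsilon=|N_\varepsilon|^{-1}\mu^\varepsilon$. We have $0\in N_\varepsilon(Z_n^s)$ if and only if $s\in Q_nN_\varepsilon(Z_n^0)$, and this set has volume $v_n|N_\varepsilon(Z_n^0)|$. If $\sigma$ is drawn uniformly from it, then

$$
\eta_n^\varepsilon(\cdot)=nv_n\Pr\{\|\bar Y_n\|>\varepsilon,\ (\sigma,Z_n^\sigma)\in\cdot\}.\tag{22}
$$

The function $|N_\varepsilon|^{-1}$ is bounded and upper semicontinuous on $\{\|y\|_1>\varepsilon\}$. For regular $\varepsilon$, weak convergence of $\mu_n^\varepsilon$ thus gives $\limsup nv_n\Pr(\|\bar Y_n\|>\varepsilon)\le\vartheta(\varepsilon)$. Using (18) and letting $\varepsilon\uparrow1$ proves (a).

**Step 5: the case of equality.** Suppose that $nv_np_n\to\vartheta>0$. By (21), $nv_np_{[cn]}\to\vartheta(c)$ for every $c>0$. Lemma 1, the continuity of $\vartheta(\cdot)$ and (18) then give

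$$
nv_n\Pr(\|\bar Y_n\|>\varepsilon)\to\vartheta(\varepsilon),\qquad\varepsilon>0.\tag{23}
$$

Fix a regular $\varepsilon$, and realize the normalized measures $\mu_n^\varepsilon$ and $\mu^\varepsilon$ by variables $(s_n,y_n)\to(s,y)$ almost surely. Then $\limsup|N_\varepsilon(y_n)|^{-1}\le|N_\varepsilon(y)|^{-1}$. These variables are bounded, so the positive part of their difference tends to zero in $L^1$. By (22) and (23), the mean of the difference also tends to zero. Hence

$$
|N_\varepsilon(y_n)|^{-1}\to|N_\varepsilon(y)|^{-1}\quad\text{in }L^1,\tag{24}
$$

and $\eta_n^\varepsilon\to\eta^\varepsilon$ weakly on $\mathbb R^d\times\mathcal C$.

On the event $N_\varepsilon(y)\subset k\mathbb D$, Fatou's lemma gives $\liminf|N_\varepsilon(y_n)\cap k\mathbb D|\ge|N_\varepsilon(y)|$. A point of $O_\varepsilon(y_n)$ outside $(k+1)\mathbb D$ would add a further $|\mathbb D|$ to the volume of $N_\varepsilon(y_n)$. By (24), the probability that this happens on that event tends to zero. Therefore

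$$
\limsup_n\eta_n^\varepsilon\{O_\varepsilon\not\subset(k+1)\mathbb D\}\le\eta^\varepsilon(N_\varepsilon\not\subset k\mathbb D).
$$

The right-hand side tends to zero as $k\to\infty$, because $\eta^\varepsilon$ is carried by $\{|N_\varepsilon|<\infty\}$. By (22), for every regular $\varepsilon$,

$$
\lim_{k\to\infty}\limsup_n\,nv_n\Pr\{\operatorname{diam}O_\varepsilon(Z_n^0)>k\}=0.\tag{25}
$$

Now fix a regular $\varepsilon<1$, and let $\delta<\varepsilon$ be regular. Under $\eta_n^\varepsilon$ the set $O_\delta$ meets $\mathbb D$, so (22), together with (25) at level $\delta$, gives

$$
\lim_{k\to\infty}\limsup_n\,\eta_n^\varepsilon\Bigl\{\sup_{|t|>k}y^*(t)>\delta\Bigr\}=0.
$$

Multiplication by a continuous cut-off function with compact support maps $\mathcal C$ continuously into $\mathcal C_0$, and $\eta^\varepsilon$ is carried by $\mathcal C_0$ by Step 2. The approximation theorem therefore shows that $\eta_n^\varepsilon\to\eta^\varepsilon$ weakly on $\mathbb R^d\times\mathcal C_0$, with the supremum norm.

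The maps $(s,y)\mapsto\{s+Q_n\operatorname{cen}(y),y^\circ\}$ converge continuously to $(s,y)\mapsto(s,y^\circ)$ at each non-zero $y\in\mathcal C_0$. They send $(\sigma,Z_n^\sigma)$ to the first two components of $\Pi_nY_n$. Apply these maps and restrict to $\{\|y\|>1\}$, which is a continuity set by (20) and the continuity of $\vartheta(\cdot)$. By (20), the normalized limit is (12), and its location lies in $\operatorname{int}S_1$ almost surely.

By (18), the third component of $\Pi_nY_n$ tends to zero in conditional probability, and conditioning on $\|\bar Y_n\|>1$ is asymptotically the same as conditioning on $\|Y_n\|>1$. Lemma 2 now gives the hypothesis of Theorem 1. Since $nv_np_n$ has a positive limit, its index $1-\alpha-\operatorname{tr}B$ is zero. This proves (b).

**Step 6: the pairwise condition.** Let $\psi(\varepsilon)=\Lambda\{y^*(0)>\varepsilon\}$. Lemma 1 gives $\psi(\varepsilon)=c\,\psi(c\varepsilon)$ whenever $\varepsilon$ and $c\varepsilon$ are continuity points. Hence $\psi(\varepsilon)=\psi(1)/\varepsilon$ everywhere, and $\psi(1)\ge|S_1|$ by (2). By translation invariance and Fubini's theorem, $\{t:y^*(t)=1\}$ is null for $\Lambda$-almost every $y$. Thus $V_k(y)=|O_1(y)\cap k\mathbb D|$ is continuous almost everywhere, and the restrictions $\lambda_n$ of $\Lambda_n$ to $\{y^*(0)>1\}$ converge weakly to the non-zero restriction $\lambda$ of $\Lambda$.

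Since $\bar Y_n\le Y_n$, condition (13) implies that

$$
\lim_k\limsup_n\int(|O_1|-V_k)\,\mathrm d\lambda_n=0.
$$

By Fatou's lemma $\int|O_1|\,\mathrm d\lambda<\infty$, so $\vartheta>0$. By the approximation theorem, the distribution of $|O_1|$ under $\lambda_n$ converges to its distribution under $\lambda$. The argument for (22), with $O_1$ in place of $N_\varepsilon$, now gives

$$
\liminf nv_np_n\ge\liminf nv_n\Pr(\|\bar Y_n\|>1)=\liminf\int|O_1|^{-1}\,\mathrm d\lambda_n\ge\vartheta.
$$

Together with (a), this proves (c). $\square$

### A.5 The examples

**Gaussian copula fields.** Let $\tilde Y_n=\exp\{u_n(G-u_n)\}$. Both $Y_n(s)$ and $\tilde Y_n(s)$ are non-decreasing functions of $G(s)$ that satisfy (2). The proof of Lemma 1 shows that their truncations at any level differ by a non-random $o(1)$, uniformly on $S$. It is therefore enough to check (L1) and (L2) for $\tilde Y_n$, which we do by the conditioning argument of Pickands (1969).

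For $s\in S$, put $\varrho_n(t)=\varrho(s,s+Q_nt)$ and $x=u_n\{G(s)-u_n\}$. Then, whenever $s+Q_nt\in S$,

$$
\log\tilde Y_n^s(t)=x\varrho_n(t)-u_n^2\{1-\varrho_n(t)\}+\zeta_n(t),\qquad\zeta_n(t)=u_n\{G(s+Q_nt)-\varrho_n(t)G(s)\}.
$$

The centred Gaussian process $\zeta_n$ is independent of $x$ and vanishes at the origin, and

$$
\operatorname{var}\{\zeta_n(t)-\zeta_n(t')\}=2u_n^2\{1-\varrho(s+Q_nt,s+Q_nt')\}-u_n^2\{\varrho_n(t)-\varrho_n(t')\}^2.
$$

On bounded sets this variance is at most $C|t-t'|^\kappa$, uniformly in $s$, and it converges to $2|\Omega(s)(t-t')|^\kappa$. For interior $s$, Kolmogorov's criterion shows that $\zeta_n$ converges weakly on each ball to the centred Gaussian process $\zeta$ that vanishes at the origin and has these limiting increment variances.

The density of $x$, multiplied by $n$, tends to $e^{-x}$ and is at most $Ce^{-x}$. For $x<0$ and large $n$, the event $\|\tilde Y_n^s\|_k>\varepsilon$ requires $\sup_{|t|\le k}\zeta_n(t)>|x|/2+\log\varepsilon$. Dudley's entropy bound shows that this supremum has uniformly bounded mean. By the Borell–TIS inequality the event then has probability at most $C\exp(-x^2/C)$, uniformly in $s$ and $n$ (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1). This gives (L2), since any window that meets $S$ lies in a window of twice the radius centred in $S$. Dominated convergence gives (L1), with

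$$
\Lambda_s(\cdot)=\int_{\mathbb R}\Pr\bigl[\,t\mapsto\exp\{x+\zeta(t)-|\Omega(s)t|^\kappa\}\text{ lies in }\cdot\,\bigr]\,e^{-x}\,\mathrm dx.
$$

For large $n$, $Y_n(s)>1$ implies $G(s)>u$, where $u=u_n-(\log2)/u_n$. Let $\bar\Phi$ be the normal survivor function. By considering $G(s)+G(s')$, and using the fact that $e^{x^2/2}\bar\Phi(x)$ decreases, we obtain

$$
\Pr\{G(s)>u,\ G(s')>u\}\le\bar\Phi(u)\exp\bigl[-u^2\{1-\varrho(s,s')\}/4\bigr].
$$

By compactness, $1-\varrho(s,s')\ge|s-s'|^\kappa/C$ on $S\times S$. The last probability is therefore at most $Cn^{-1}\exp\{-|Q_n^{-1}(s-s')|^\kappa/C\}$, which proves (13) and asymptotic independence.

Since $Q_n^{-1}Q_{[cn]}\to I$, we can take $B=0$. The measure $\Lambda_s$ is the image of the one for $\Omega=I$ under $y\mapsto y\circ\Omega(s)$, so (12) gives the stated density of $\tau$. For $\kappa=2$ the process $\zeta$ is linear, and completing the square gives $W$.

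**Lulls.** Here $Y_n=(|G|/w_n)^{-\ell}$, and $w_n$ is asymptotic to a multiple of $n^{-1/\ell}$. Put $x=G(s)/w_n$ and $H(t)=G(s+t)-\varrho(t)G(s)$. The field $H$ is independent of $x$ and continuously differentiable. It vanishes at the origin, where its Jacobian $J$ equals that of $G$ at $s$. For fixed $x$,

$$
G(s+w_nt)/w_n=\varrho(w_nt)\,x+H(w_nt)/w_n\to x+Jt
$$

locally uniformly. As $\ell>d$, the limit has no zero for almost every $x$.

The density of $x$, multiplied by $n$, is bounded and tends to a positive constant. For large $n$, the event $\|Y_n^s\|_k>\varepsilon$ requires $|x|\le C\{1+\max_{|t|\le1}\|\nabla H(t)\|\}$, and this Gaussian supremum has finite moments of all orders. We obtain (L2) and, by dominated convergence, (L1), with $\Lambda_s$ proportional to the image of $\mathrm dx\,\Pr(J\in\cdot)$ under $(x,J)\mapsto|x+Jt|^{-\ell}$. Covering $S$ by $O(w_n^{-d})$ windows also shows that $\Pr(\min_S|G|<w_n)=O(n^{-1}w_n^{-d})\to0$. Thus $G$ almost surely has no zero on $S$, and $Y_n$ is finite.

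Given $G(s)$, the density of $G(s')$ is at most $C\{1-\varrho(s-s')^2\}^{-\ell/2}\le C|s-s'|^{-\ell}$. Hence

$$
\Pr\{Y_n(s)>1,\ Y_n(s')>1\}\le Cn^{-1}|Q_n^{-1}(s-s')|^{-\ell}.
$$

This proves asymptotic independence and, since $\ell>d$, condition (13). We can take $B=I/\ell$ because $Q_n^{-1}Q_{[cn]}\to c^{-1/\ell}I$.

Finally, write $x=x_\perp-Jt_0$, with $x_\perp$ orthogonal to the range of $J$, and put $R=|x_\perp|^{-\ell}$. Then

$$
|x+Jt|^{-\ell}=R\,\{1+R^{2/\ell}|J(t-t_0)|^2\}^{-\ell/2},\qquad\mathrm dx=\det(J^{\mathrm T}J)^{1/2}\,\mathrm dx_\perp\,\mathrm dt_0.
$$

Integrating over $t_0$ in (12) cancels the volume in the denominator and gives the stated law of $(\tau,W)$. $\square$
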